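Claude

*Autonomous unpublished manuscript*

Partial differential equations/Optimal control

# Contrôlabilité de systèmes couplés de Schrödinger et de la chaleur sans condition de contrôle géométrique

**Résumé** – Sur un tore plat de dimension quelconque, nous caractérisons les systèmes de $N$ équations de Schrödinger, à couplages variables en espace, qui sont exactement contrôlables. Les coefficients sont bornés, et continus presque partout en dimension au moins trois. En dimension deux, le même critère entraîne la contrôlabilité à zéro du système parabolique associé en tout temps.

# Controllability of coupled Schrödinger and heat systems without the geometric control condition

**Abstract** – We study systems of $N$ equations on a flat torus, with arbitrary space-dependent coupling and internal control matrices. The coefficients are bounded and measurable, and continuous almost everywhere in dimension at least three. For Schrödinger systems we give a necessary and sufficient condition for exact controllability, which does not depend on the time. In dimension two, the same condition implies null controllability of the heat and Ginzburg–Landau systems in any time. In a rectangle, it follows that every triangular Schrödinger or heat cascade with nonnegative, nonzero subdiagonal couplings can be driven to zero by one control on any set of positive measure, wherever the couplings lie. We also treat abstract Schrödinger cascades in large time. Finally, we exhibit a triangular cascade of four wave equations that is not controllable, although its control and its subdiagonal couplings act everywhere.

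**Version française abrégée.** Le critère (A2) est le test de Fattorini–Hautus, appliqué au système et à ses moyennes le long des sous-tores. Sous l'hypothèse de régularité (A1), il équivaut à la contrôlabilité exacte du système de Schrödinger (Théorème 2.1). En dimension deux, il est suffisant dans le cas parabolique (Théorème 2.2). Les cascades triangulaires dont les couplages sous-diagonaux sont positifs et non nuls le vérifient, quelle que soit la position des zones de couplage et de contrôle (Théorème 2.3). La Section 3 donne un résultat abstrait en temps grand et un contre-exemple pour les ondes.

## 1 Introduction

We consider the control system

$$
e^{i\theta}y_t-\Delta y+V(x)^*y=b(x)^*v\quad\text{in }\Omega\times(0,T),\qquad y(0)=y_0. \tag{1}
$$

The state $y$ has $N$ components, the control $v\in L^2(\Omega\times(0,T))^m$ has $m$ components, and $V$, $b$ are complex matrices of sizes $N\times N$ and $m\times N$. The values $\theta=0$ and $\theta=\pm\pi/2$ give heat and Schrödinger systems, and the values in between give Ginzburg–Landau systems. The main example is the triangular cascade with one control,

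$$
\begin{cases}
e^{i\theta}y_{j,t}-\Delta y_j+\sum_{k>j}\overline{c_{kj}}\,y_k=0,& 1\le j<N,\\
e^{i\theta}y_{N,t}-\Delta y_N=\overline\beta\,v .
\end{cases} \tag{2}
$$

It is called *bi-diagonal* when $c_{kj}=0$ for $k>j+1$. The difficult case is the one where the supports of the couplings do not meet the support of $\beta$.

When these supports overlap, Carleman estimates give null controllability of bi-diagonal heat cascades [12, 15]. For two heat equations and disjoint supports, unique continuation was proved in [18]. In dimension one, a sign-changing coupling can create a positive minimal time [4].

In higher dimension, Alabau-Boussouira [1, 2, 3] obtained controllability with disjoint supports by first treating wave cascades and then using transmutation. The control region and every coupling region must then satisfy the Geometric Control Condition (GCC) of [7], and the couplings must be regular. With a single control, the systems treated in [2] are bi-diagonal. Sharp microlocal criteria for wave systems on closed manifolds are in [10, 11]. Outside GCC, two Schrödinger equations are treated in [22] when the free group is periodic in time, and in [21] by Carleman estimates with degenerate weights.

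A single equation needs much less. The heat equation is null controllable from any open set, and so is the Schrödinger equation on a torus [6, 8, 9, 17]. This raises two questions about the results of [1]. Is GCC needed for (2), or does it only come from the passage through the wave equation? Can one control handle the full triangular system?

We answer both questions on flat tori and boxes, in all dimensions for Schrödinger systems and in dimension two for heat systems. The answers follow from a criterion for the general system (1), which requires no triangular structure, sign or smallness. We also show that they cannot be obtained from exact controllability of the wave system, which may fail even under GCC.

## 2 Main results for $N$ coupled systems

Let $\mathbb T=\mathbb R^d/\Gamma$ be a flat torus with normalized measure. Let $\mathcal L$ be the lattice of frequencies $\xi$ for which $e_\xi=e^{i\xi\cdot x}$ is $\Gamma$-periodic. We set

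$$
H=L^2(\mathbb T;\mathbb C^N),\qquad D=-i\nabla,\qquad A=-\Delta,\qquad L=A+V,\qquad W=b^*b .
$$

We assume:

**(A1)** $V$ and $b$ are bounded and measurable. If $d\ge3$, they are also continuous almost everywhere.

A subgroup $\Lambda\subset\mathcal L$ is *primitive* if $\Lambda=\mathcal L\cap\operatorname{span}\Lambda$. Let $\pi_\Lambda$ be the orthogonal projection onto $\operatorname{span}\Lambda$, and let $\Theta_\Lambda$ be the closure of $\pi_\Lambda\mathcal L$. Let $H_\Lambda\subset H$ be the space of functions with frequencies in $\Lambda$.

For a bounded function $f$, put $f_\Lambda=\sum_{\eta\in\Lambda}\hat f(\eta)e_\eta$. This is the average of $f$ along the subtorus orthogonal to $\Lambda$, so it preserves bounds, positivity and integrals. Our criterion is:

**(A2)** For every primitive $\Lambda$, every $\kappa\in\Theta_\Lambda$ and every $\lambda\in\mathbb C$, the only $u\in H_\Lambda\cap H^2$ satisfying
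$$
(D+\kappa)^2u+V_\Lambda u=\lambda u,\qquad W_\Lambda u=0
$$
is $u=0$.

For $\Lambda=\mathcal L$ this is the Fattorini–Hautus test. For $\Lambda=\{0\}$ it is Kalman's condition on the mean values $V_0$, $W_0$ of $V$, $W$. When $d=2$, the remaining cases concern ordinary differential systems attached to the rational directions.

**Theorem 2.1.** *Let $\Omega=\mathbb T$, $d\ge1$ and $\theta=\pm\pi/2$, and assume (A1). The following are equivalent.*

- *(i) System (1) is exactly controllable in $H$ in some time $T>0$.*
- *(ii) It is exactly controllable in $H$ in every time $T>0$.*
- *(iii) Condition (A2) holds.*

**Theorem 2.2.** *Let $\Omega=\mathbb T$, $d=2$ and $|\theta|<\pi/2$, and assume (A1) and (A2). Then for every $T>0$ and every $y_0\in H$ there is a control $v$ such that the solution of (1) satisfies $y(T)=0$.*

**Theorem 2.3.** *Let $\Omega$ be a flat torus, or a box $\prod_{i=1}^d(0,\ell_i)$ with Dirichlet conditions. Let $N\ge2$. Let $\beta$ and the $c_{kj}$ be bounded and measurable, and continuous almost everywhere if $d\ge3$. Assume that $c_{j+1,j}\ge0$, and that each of $\beta,c_{21},\dots,c_{N,N-1}$ is nonzero on a set of positive measure. Then, for every $T>0$:*

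- *(i) if $\theta=\pm\pi/2$, system (2) is exactly controllable in $L^2(\Omega)^N$ in time $T$;*
- *(ii) if $|\theta|<\pi/2$ and $d=2$, it is null controllable in $L^2(\Omega)^N$ in time $T$.*

**Remarks.** In Theorem 2.3, the functions $\beta$ and $c_{j+1,j}$ may be the characteristic functions of $N$ arbitrarily small disjoint balls. The other couplings are arbitrary.

The sign condition can be relaxed. On a torus, the proof only uses that the matrices $(\hat c_{j+1,j}(\xi-\xi'))_{\xi,\xi'\in\Sigma}$ are invertible for all finite sets $\Sigma\subset\mathcal L$. If $c^1\ge0$ is nonzero and $c^0$ is arbitrary, this holds for $c^0+\mu c^1$ for all but countably many $\mu$.

Theorem 2.2 gives a sufficient condition only, and we do not know whether it holds for $d\ge3$. All controls in this section are internal.

The averaged operators and the induction on the rank of $\Lambda$ come from the scalar theory of Anantharaman and Macià [6]; see also [9]. We organize this induction through limit operators, in the spirit of [20]. For Theorem 2.2, we show that in dimension two the system behaves like its mean value at most energies. The $\bar\partial$ method of Hörmander and Skoda [16, 23] then yields a Bézout identity, and the control is a Gevrey series as in the flatness method [19]. Resolvent conditions for parabolic control were studied earlier in [13].

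## 3 Further results for $N$ coupled cascade systems

In large time, Schrödinger cascades can be treated in any geometry. In the next statement, $A$ is any self-adjoint operator on a Hilbert space $\mathcal H$. The operator $\mathbf B$, defined on $D(A)$ with values in a Hilbert space, is an admissible observation operator for $e^{-itA}$. The $C_{kj}$ are bounded on $\mathcal H$, and $C_{j+1,j}\ge0$. We consider

$$
iy_j'+Ay_j+\sum_{k>j}C_{kj}^*y_k=\delta_{jN}\mathbf B^*v,\qquad 1\le j\le N. \tag{3}
$$

Put $\Pi_j=C_{j+1,j}^{1/2}$ for $j<N$, and $\Pi_N=\mathbf B$.

**(A3)** There are $T_0,c>0$ such that $\|\Pi_je^{-itA}w\|_{L^2(0,T_0)}\ge c\|w\|$ for all $j$ and all $w$.

**Theorem 3.1.** *Under (A3), system (3) is exactly controllable in $\mathcal H^N$ for all sufficiently large $T$. For bi-diagonal systems, (A3) is also necessary for exact controllability in some time.*

No periodicity is assumed. The theorem applies to arbitrary nonempty open control and coupling regions on a compact connected negatively curved surface, by [14]. It also applies in the disk when each region contains a neighbourhood of some boundary point, by [5].

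For waves, the terms beyond the subdiagonal can destroy controllability.

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^2$ be a bounded open set with $\Omega\cap\{|x_2|<1\}=(0,\pi)\times(-1,1)$, for instance a rectangle or a smooth convex domain with two flat sides. Let $\Box=\partial_t^2-\Delta$, with Dirichlet conditions. For every $T>0$, there are initial data in $\bigcap_kD(\Delta^k)$ for*

$$
\Box y_1+y_2+\tfrac12x_2^2\,y_3=0,\qquad
\Box y_2+y_3-\tfrac16x_2^2\,y_4=0,\qquad
\Box y_3+y_4=0,\qquad
\Box y_4=v
$$

*that no control $v\in L^2(\Omega\times(0,T))$ brings to rest at time $T$.*

Here the control and the three subdiagonal couplings act on all of $\Omega$, so GCC holds trivially. In a rectangle, the heat and Schrödinger systems with the same couplings are controllable in any time by Theorem 2.3.

## 4 Proof of Theorem 2.1

By duality and time reversal, exact controllability in time $T$ is equivalent to the coercivity of the Gramian

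$$
G=\int_0^T(e^{-itL})^*\,W\,e^{-itL}\,dt .
$$

### 4.1 The limit systems

Let $X$ be the set of pairs $p=(\Lambda,\kappa)$ with $\Lambda$ primitive and $\kappa\in\Theta_\Lambda$. We identify $p$ with the map from $\mathcal L$ to the circle $\mathbb R\cup\{\infty\}$ given by

$$
p(\eta)=\kappa\cdot\eta\quad(\eta\in\Lambda),\qquad p(\eta)=\infty\quad(\eta\notin\Lambda).
$$

We give $X$ the topology of pointwise convergence. For $\xi,\zeta\in\mathcal L$, put $p_\xi=(\mathcal L,\xi)$ and $p+\zeta=(\Lambda,\kappa+\pi_\Lambda\zeta)$. Let $X_r$ be the set where $\operatorname{rank}\Lambda\le r$, with $X_{-1}=\emptyset$.

**Lemma 4.1.** *The space $X$ is compact and metrizable, the $p_\xi$ are dense in it, and each $X_r$ is closed. On a compact subset of $X_r\setminus X_{r-1}$, the group $\Lambda$ takes finitely many values and $\kappa$ is bounded.*

*Proof.* We show that $X$ is the closure of $\{p_\xi\}$ in the compact metrizable space $(\mathbb R\cup\{\infty\})^{\mathcal L}$.

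Suppose that $p_{\xi_n}$ converges. The $\eta$ for which $\xi_n\cdot\eta$ has a finite limit form a primitive subgroup $\Lambda$, and $\pi_\Lambda\xi_n$ converges to some $\kappa\in\Theta_\Lambda$. So the limit belongs to $X$.

Conversely, let $\Lambda\ne\mathcal L$ be primitive. Choose $e\perp\Lambda$ with $e\cdot\eta\ne0$ for all $\eta\in\mathcal L\setminus\Lambda$. By recurrence in $\mathbb R^d/\mathcal L$, there are $t_n\to\infty$ and $\xi_n\in\mathcal L$ with $\xi_n-t_ne\to0$. Then $p_{\xi+\xi_n}\to(\Lambda,\pi_\Lambda\xi)$ for each $\xi\in\mathcal L$. Taking closures gives every $\kappa\in\Theta_\Lambda$.

Finiteness of $p$ on $r+1$ given independent vectors is an open condition, so $X_r$ is closed. Finally, let $p=(\Lambda,\kappa)$ have rank $r$. A nearby point $(\Lambda',\kappa')\in X_r$ is finite and close to $p$ on a basis of $\Lambda$. Hence $\Lambda'=\Lambda$ and $\kappa'$ is close to $\kappa$. A finite covering gives the last assertion. ∎

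For $p=(\Lambda,\kappa)$, let $L_p=(D+\kappa)^2+V_\Lambda$, acting on $H$, and put

$$
G_p=\int_0^T(e^{-itL_p})^*\,W_\Lambda\,e^{-itL_p}\,dt .
$$

These operators are uniformly bounded, $G_{p_0}=G$, and $G_p$ preserves each space $e_\zeta H_\Lambda$.

**Lemma 4.2.** *We have $e_{-\zeta}G_pe_\zeta=G_{p+\zeta}$. The map $p\mapsto G_p$ is continuous for the weak operator topology. For fixed $\Lambda$, it is strongly continuous in $\kappa$.*

*Proof.* For bounded $f$, let $f_p(t)=e^{it(D+\kappa)^2}f_\Lambda e^{-it(D+\kappa)^2}$. Its Fourier matrix has entries

$$
\hat f(\xi-\xi')\exp\!\big(it\,[\,|\xi|^2-|\xi'|^2+2p(\xi-\xi')\,]\big), \tag{4}
$$

understood as $0$ when $p(\xi-\xi')=\infty$. We have

$$
G_p=\int_0^TU_p(t)^*W_p(t)U_p(t)\,dt,\qquad iU_p'=V_p(t)U_p,\quad U_p(0)=I .
$$

Formula (4) gives $e_{-\zeta}f_p(t)e_\zeta=f_{p+\zeta}(t)$, and hence the first assertion. For fixed $\Lambda$, the operators $f_p(t)$ and their adjoints are strongly continuous in $\kappa$. The Dyson series then gives the last assertion.

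Now let $p_n\to p$. We claim that for $h\in C([0,T];H)$,

$$
\sup_{t\le T}\Big\|\int_0^t\big(f_{p_n}(s)-f_p(s)\big)h(s)\,ds\Big\|\to0. \tag{5}
$$

By approximation with step functions, it suffices to take for $h$ a constant Fourier basis vector, of frequency $\xi'$. Each coordinate of the integral tends to zero uniformly. Indeed, either the phase in (4) converges, or the entry of $f_{p_n}$ is zero or oscillates at a frequency tending to infinity. The coordinates are dominated by $2T|\hat f(\xi-\xi')|$, which is square summable. This proves (5).

Gronwall's lemma and (5) with $f=V$ give $U_{p_n}(t)u\to U_p(t)u$ uniformly in $t$. Approximating $U_p(t)u$ by step functions and using (5) with $f=W$, we obtain $\langle G_{p_n}u,u\rangle\to\langle G_pu,u\rangle$. ∎

### 4.2 Localization in frequency

Let $\tau_a$ denote translation by $a\in\mathbb T$. We call a bounded family $(Q_p)_{p\in X}$ of self-adjoint operators *localizable* if it is weakly continuous, satisfies $e_{-\zeta}Q_pe_\zeta=Q_{p+\zeta}$, and

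$$
\|\tau_aQ_{p_0}\tau_{-a}-Q_{p_0}\|\to0\quad\text{as }a\to0. \tag{6}
$$

**Lemma 4.3.** *Let $(Q_p)$ be localizable, with $Q_p\ge\alpha$ for all $p\in X_{r-1}$, and let $\epsilon>0$. There are $C,\varrho>0$ and a finite set $\mathcal F$ of subgroups such that, for every $p=(\Lambda,\kappa)$ of rank $r$ and every $u\in H_\Lambda$,*

$$
\langle Q_pu,u\rangle\ge(\alpha-\epsilon)\|u\|^2-C\,\mathbf 1_{\Lambda\in\mathcal F}\sum_{|\eta+\kappa|\le\varrho}|\hat u(\eta)|^2. \tag{7}
$$

*Proof.* Let $\chi$ be the characteristic function of $\{\xi\in\mathcal L:|\xi|\le\ell\}$, normalized in $\ell^2$. For $z\in\mathcal L$, let $\chi_z$ be the Fourier multiplier $\chi(D-z)$. Then $\sum_z\chi_z^2=I$. Comparing matrix entries gives

$$
Q^\sharp:=\sum_z\chi_zQ\chi_z=\int_{\mathbb T}F(a)\,\tau_aQ\tau_{-a}\,da,\qquad F=\Big|\sum_\xi\chi(\xi)e_\xi\Big|^2 .
$$

The kernels $F$ form an approximate identity as $\ell\to\infty$. By (6), we can fix $\ell$ so that $\|Q_p-Q_p^\sharp\|\le\epsilon/2$ for $p=p_0$. Conjugation by $e_\xi$ extends this bound to each $p_\xi$. Density and weak continuity extend it to all of $X$.

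Let $\mu(p)$ be the minimum of $\langle Q_pw,w\rangle$ over unit vectors $w$ with frequencies in $\{|\xi|\le\ell\}$. The function $\mu$ is continuous. So

$$
K=\{p\in X_r:\mu(p)\le\alpha-\epsilon/2\}
$$

is compact and disjoint from $X_{r-1}$. By Lemma 4.1, on $K$ the group $\Lambda$ lies in a finite set $\mathcal F$, and $|\kappa|\le\varrho_0$.

We have $\langle Q_p\chi_zu,\chi_zu\rangle\ge\mu(p+z)\|\chi_zu\|^2$. If $p+z\in K$, then $\Lambda\in\mathcal F$, and every frequency $\eta\in\Lambda$ of $\chi_zu$ satisfies

$$
|\eta+\kappa|\le|\kappa+\pi_\Lambda z|+|\pi_\Lambda(\eta-z)|\le\varrho_0+\ell .
$$

Summing over $z$ gives (7). ∎

**Lemma 4.4.** *Under (A1), the family $(G_p)$ is localizable.*

*Proof.* Only (6) remains to be checked. Put

$$
\|f\|_*=\sup_{\|u\|=1}\big\|\,|f|\,e^{it\Delta}u\big\|_{L^2(\mathbb T\times(0,T))}.
$$

Duhamel's formula gives $\|fe^{-itL}u\|_{L^2_{t,x}}\le C\|f\|_*\|u\|$. A second application shows that the Gramians of two pairs $(V,b)$ and $(V',b')$ differ in norm by at most $C(\|V-V'\|_*+\|b-b'\|_*)$. Here $C$ depends only on $T$ and the sup norms. It therefore suffices to prove that $\|\tau_af-f\|_*\to0$ for each coefficient $f$.

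*The case $d\le2$.* We show that $\|f\|_*\le C\|f\|_{L^4}$, by the argument of [8, 24]. Adding a variable if necessary, we take $d=2$.

Suppose that $\xi,\xi'$ lie in the annulus $\{n\le|\xi|^2<n+1\}$ and that $\xi-\xi'=\eta\ne0$. Their midpoint $c$ satisfies $|c\cdot\eta|\le1/2$, and $|c|^2$ lies in a given interval of length one. Hence $c$ lies in two discs of bounded radius, and the number of such pairs is bounded independently of $n$ and $\eta$. It follows that $\|u_n\|_{L^4}\le C\|u_n\|$ for functions $u_n$ with frequencies in this annulus.

Take a Schwartz function $\rho\ge\mathbf 1_{[0,T]}$ with $\hat\rho$ supported in $[-1,1]$, and write $u=\sum u_n$. Only annuli with $|n-n'|\le2$ interact, so

$$
\int\rho\,\|fe^{it\Delta}u\|^2dt\le5\sum_n\int\rho\,\|fe^{it\Delta}u_n\|^2dt\le C\|f\|_{L^4}^2\|u\|^2 .
$$

*The case where $f$ is continuous almost everywhere.* Define

$$
w_n(x)=\sup_{x',x''}\big(|f(x')-f(x'')|^2-n\operatorname{dist}(x,x')-n\operatorname{dist}(x,x'')\big).
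$$

These functions are nonnegative, continuous and decreasing in $n$. They tend to zero almost everywhere, and hence in $L^1$. Moreover $|\tau_af-f|^2\le w_n+n|a|$.

The scalar Gramians $Q_p^n=\int_0^T(w_n)_p(t)\,dt$ decrease in $n$. For each $n$ they form a localizable family, because $w_n$ is continuous. It suffices to prove, by induction on $r$, that

$$
\sup_{p\in X_r}\|Q_p^n\|\to0\quad\text{as }n\to\infty .
$$

Given $\epsilon>0$, choose $n$ with $Q_p^n\le\epsilon$ on $X_{r-1}$, and apply Lemma 4.3 to $-Q_p^n$. Let $p$ have rank $r$, let $n'\ge n$, and let $u\in H_\Lambda$.

- If $u$ has no frequency in the ball $|\eta+\kappa|\le\varrho$, then $\langle Q_p^{n'}u,u\rangle\le2\epsilon\|u\|^2$.
- If all its frequencies lie in this ball, then $\langle Q_p^{n'}u,u\rangle\le C_\varrho T\|w_{n'}\|_{L^1}\|u\|^2$.

Since $Q_p^{n'}\ge0$, its norm on $H_\Lambda$ is at most $5\epsilon$ for large $n'$, uniformly in $p$. Its block on $e_\zeta H_\Lambda$ is conjugate to the block of $Q_{p+\zeta}^{n'}$ on $H_\Lambda$, so the same bound holds on the whole space. ∎

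### 4.3 End of the proof

Assume (i), so that $G\ge c>0$. By Lemmas 4.1 and 4.2, $G_p\ge c$ for all $p$. A solution $u$ of the equations in (A2) satisfies $\langle G_pu,u\rangle=0$, so it vanishes. This proves (iii).

Assume (iii). We prove by induction on $r$ that, for every $T>0$, the $G_p$ with $p\in X_r$ are uniformly coercive. The case $r=d$ gives (ii). By the block decomposition, it is enough to work on $H_\Lambda$.

The induction hypothesis, which is empty for $r=0$, and Lemma 4.3 give (7) for $G_p$ with $\alpha-\epsilon>0$. This holds for every $T$.

We now use the compactness–uniqueness argument of [7]. Fix $p$ of rank $r$, and let

$$
\mathcal N_T=\{u\in H_\Lambda:\ W_\Lambda e^{-itL_p}u=0\text{ for }0\le t\le T\}.
$$

By (7), these spaces are finite-dimensional. They decrease with $T$, so they are constant on some interval $[T_1,T_2]\subset(0,T)$ with $T_1<T_2$. For $0\le s\le T_2-T_1$,

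$$
e^{-isL_p}\mathcal N_{T_2}\subset\mathcal N_{T_1}=\mathcal N_{T_2}.
$$

If this invariant space were nonzero, it would contain an eigenfunction of $L_p$ annihilated by $W_\Lambda$. This contradicts (A2). Hence $\mathcal N_T=\{0\}$.

Suppose that uniform coercivity fails. Then there are $(\Lambda_n,\kappa_n)$ of rank $r$ and unit vectors $u_n\in H_{\Lambda_n}$ with $G_{(\Lambda_n,\kappa_n)}u_n\to0$. By (7), we may assume that $\Lambda_n=\Lambda$ is fixed. Conjugating by suitable $e_\eta$ with $\eta\in\Lambda$, we may also assume that $\kappa_n\to\kappa\in\Theta_\Lambda$ and $u_n\rightharpoonup u$.

Inequality (7) shows that $u\ne0$. Strong continuity in $\kappa$ gives $G_{(\Lambda,\kappa)}u=0$, so $u\in\mathcal N_T$. This is a contradiction, and (ii) follows. Finally, (ii) obviously implies (i). ∎

## 5 Proofs of Theorems 2.2 and 2.3

In Sections 5.1 to 5.4 we assume the hypotheses of Theorem 2.2.

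### 5.1 A rescaled Hautus inequality

Theorem 2.1 implies

$$
\|z\|\le C\big(\|(L-\lambda)z\|+\|bz\|\big),\qquad z\in H^2,\ \lambda\in\mathbb C. \tag{8}
$$

For $|\operatorname{Im}\lambda|\ge\|V\|_\infty+1$, this follows from the self-adjointness of $A$. For the other $\lambda$, it follows from observability and the identity

$$
e^{-itL}z-e^{-it\lambda}z=-i\int_0^te^{-i(t-s)L}e^{-is\lambda}(L-\lambda)z\,ds .
$$

Put $K_0=\mathbb C^N$ and $K_j=\bigcap_{i<j}\ker W_0V_0^i$. Condition (A2) for $\Lambda=\{0\}$ gives $K_N=\{0\}$. Let $P_j$ be the orthogonal projection onto $K_{j-1}\ominus K_j$, for $1\le j\le N$. The definitions give three facts:

- $b=bP_1$ almost everywhere;
- $P_iV_0P_j=0$ for $i<j-1$;
- the nilpotent matrix $J=\sum_{j\ge2}P_{j-1}V_0P_j$ is injective on $K_1=\ker W_0$.

By homogeneity and compactness, it follows that

$$
|(\mu+RJ)e|^2+R^2\langle W_0e,e\rangle\ge c\,(R+|\mu|)^2|e|^2 \tag{9}
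$$

for all $\mu\in\mathbb C$, $R\ge0$ and $e\in\mathbb C^N$.

Now set

$$
\varepsilon=\frac1{40N},\qquad R=(1+|\lambda|^2)^{\varepsilon/2},\qquad S=\sum_jR^{1-j}P_j,\qquad V^\lambda=SVS^{-1}.
$$

Then $bS=b$, $\|V^\lambda\|_\infty\le CR^N$, and $SV_0S^{-1}=RJ+O(1)$. Define $\delta(\lambda)\ge0$ by

$$
\delta(\lambda)^2=\inf_{z\in H^2,\ \|z\|=1}\Big(\|(A+V^\lambda-\bar\lambda)z\|^2+R^2\|bz\|^2\Big).
$$

This function is locally Lipschitz. Inequality (8) applied to $S^{-1}z$, and the spectral theorem for $A$, give

$$
\delta(\lambda)\ge cR^{-N},\qquad \delta(\lambda)\ge\operatorname{dist}(\lambda,[0,\infty))-CR^N. \tag{10}
$$

### 5.2 The estimate specific to dimension two

Integrals written $\iint$ are taken with respect to area in $\mathbb C$.

**Lemma 5.1.** *For all $r>0$, $\ \iint_{|\lambda|<r}\delta^{-2}\le Cr^{1-\varepsilon}$.*

*Proof.* Since $\delta^{-2}$ is locally bounded, it suffices to estimate the integral over $r\le|\lambda|\le2r$ for large $r$. On this annulus, $R$ is comparable to $r^\varepsilon$, and $R^N\le Cr^{1/40}$.

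Let $\Pi_E$ be the spectral projection of $A$ onto $[E-r^{1/8},E+r^{1/8}]$. Using Hilbert–Schmidt norms, put

$$
h(E)^2=\|\Pi_E(V-V_0)\Pi_E\|_{HS}^2+\|\Pi_E(W-W_0)\Pi_E\|_{HS}^2 .
$$

For $\eta\in\mathcal L\setminus\{0\}$, consider the $\xi\in\mathcal L$ with

$$
|\xi|^2\le3r,\qquad \big||\xi+\eta|^2-|\xi|^2\big|\le2r^{1/8}.
$$

They lie in a rectangle with sides $Cr^{1/2}$ and $Cr^{1/8}$, so there are at most $Cr^{5/8}$ of them. A given pair $(\xi,\xi+\eta)$ contributes to $h(E)$ only for $E$ in an interval of length $2r^{1/8}$. By Parseval's identity,

$$
\int_0^{2r}h(E)^2\,dE\le Cr^{3/4}\big(\|V\|_{L^2}^2+\|W\|_{L^2}^2\big).
$$

Call $E\in[0,2r]$ *good* if $h(E)\le r^{-1/16}$. The other values of $E$ form a set of measure at most $Cr^{7/8}$.

Choose $C_1$ so that, by (10), $\delta\ge\frac12\operatorname{dist}(\lambda,[0,\infty))$ whenever this distance exceeds $C_1r^{1/40}$. That part of the annulus contributes at most $Cr^{1-1/40}$ to the integral.

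In the rest of the annulus, $E=\operatorname{Re}\lambda\in[r/2,2r]$ and $|\operatorname{Im}\lambda|\le C_1r^{1/40}$. By (10), the points where $E$ is not good contribute at most

$$
Cr^{7/8}\,r^{1/40}\,r^{2/40}=Cr^{19/20}.
$$

For good $E$, we claim that

$$
\delta(\lambda)\ge c\,(R+|\operatorname{Im}\lambda|). \tag{11}
$$

These points then contribute at most $Cr^{1-\varepsilon}$, which proves the lemma.

To prove (11), let $\|z\|=1$ and $\sigma^2=\|(A+V^\lambda-\bar\lambda)z\|^2+R^2\|bz\|^2$. We may assume that $\sigma\le R+|\operatorname{Im}\lambda|$. Then $\|(A-E)z\|\le Cr^{1/40}$, so $z_0=\Pi_Ez$ satisfies $\|z-z_0\|\le Cr^{-1/10}$. Applying $\Pi_E$ to $(A+V^\lambda-\bar\lambda)z$, we obtain

$$
\|(A-\bar\lambda+RJ)z_0\|\le\sigma+C+CR^N\big(h(E)+r^{-1/10}\big)\le\sigma+C .
$$

Similarly,

$$
R\,\|W_0^{1/2}z_0\|\le R\|bz_0\|+R\,h(E)^{1/2}\le\sigma+C .
$$

Apply (9) to each Fourier coefficient of $z_0$, with $\mu=|\xi|^2-\bar\lambda$. This gives $c(R+|\operatorname{Im}\lambda|)\|z_0\|\le\sigma+C$. Since $\|z_0\|\ge1/2$ and $R$ is large, (11) follows. ∎

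### 5.3 A Bézout identity

**Lemma 5.2.** *Let $\gamma=1-\varepsilon/2$. There are entire functions $\mathbf Y(\lambda)$ and $\mathbf Z(\lambda)$, whose values are bounded operators from $H$ to $H$ and from $H$ to $L^2(\mathbb T;\mathbb C^m)$ respectively, such that*

$$
(L^*-\lambda)\mathbf Y(\lambda)-b^*\mathbf Z(\lambda)=I,\qquad \|\mathbf Y(\lambda)\|+\|\mathbf Z(\lambda)\|\le Ce^{C|\lambda|^\gamma}.
$$

*Proof.* We use Hörmander's estimate [16] in the following form. Let $\psi$ be $C^2$ with $\partial\bar\partial\psi>0$ near a closed disc, and let $\Phi$ be $C^1$ there. Then, on this disc,

$$
\inf_{h\text{ holomorphic}}\iint|\Phi-h|^2e^{-\psi}\le\iint\frac{|\bar\partial\Phi|^2}{\partial\bar\partial\psi}\,e^{-\psi}. \tag{12}
$$

*The weight.* The potential

$$
\varphi_0(\lambda)=\iint\log|1-\lambda/\zeta|\;\delta(\zeta)^{-2}
$$

(integrated in $\zeta$) converges by Lemma 5.1. It is of class $C^2$, and $\partial\bar\partial\varphi_0=\frac\pi2\delta^{-2}$.

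We have $|\varphi_0|\le C(1+|\lambda|)^\gamma$. The upper bound follows from Lemma 5.1 and $\log|1-\lambda/\zeta|\le\log(1+|\lambda|/|\zeta|)$. For the lower bound, take $|\lambda|\ge2$ and split the plane into three regions.

- For $|\zeta|>2|\lambda|$, the logarithm is at least $-C|\lambda|/|\zeta|$.
- For $|\zeta|\le2|\lambda|$ and $|\zeta-\lambda|\ge1$, it is at least $-\log(2|\lambda|)$.
- For $|\zeta-\lambda|<1$, we use $\delta^{-2}\le C|\lambda|^{1/20}$ and the integrability of the logarithm.

Given $M>0$, put $\varphi=M\varphi_0+M'(1+|\lambda|^2)^{\gamma/2}$. For $M'$ large enough, we have $|\lambda|^\gamma\le\varphi\le C(1+|\lambda|)^\gamma$ and

$$
\partial\bar\partial(\varphi-k\log R)\ge M\delta^{-2}\qquad(|k|\le2N). \tag{13}
$$

*Division on a disc.* Fix a disc centred at $0$. Let $\mathcal K$ be the Hilbert space of pairs $(Y(\lambda),Z(\lambda))$ on this disc, with squared norm

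$$
\iint|(Y,Z)|_\lambda^2\,e^{-\varphi},\qquad |(Y,Z)|_\lambda^2=\|S^{-1}Y\|^2+R^{-2}\|Z\|^2 .
$$

Let $\mathcal P$ be the orthogonal projection onto the holomorphic pairs. For a polynomial $f(\lambda)$ with coefficients in $H^2$, set

$$
\Phi_f=\big((A-\bar\lambda+S^2VS^{-2})f,\ -R^2bf\big).
$$

By the definition of $\delta$,

$$
|\Phi_f|_\lambda\ge\delta\,\|S^{-1}f\| .
$$

The derivative $\bar\partial$ acts only on $\bar\lambda$ and on the powers of $R$. Since $R^N|\bar\partial\log R|$ is bounded, we also have

$$
|\bar\partial\Phi_f|_\lambda\le C_2\|S^{-1}f\| ,
$$

where $C_2$ depends neither on $M$ nor on the disc.

Choose $M=2C_2^2$. Apply (12) to each coordinate of $\Phi_f$, in orthonormal bases adapted to the $P_j$. The weights that occur are among those in (13). We obtain

$$
\|\Phi_f-\mathcal P\Phi_f\|_{\mathcal K}^2\le\frac12\iint\delta^2\|S^{-1}f\|^2e^{-\varphi},
$$

and therefore

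$$
\|\mathcal P\Phi_f\|_{\mathcal K}^2\ge\frac12\iint\delta^2\|S^{-1}f\|^2e^{-\varphi}.
$$

For $g\in H$, the Cauchy–Schwarz inequality and (10) now give

$$
\Big|\iint\langle g,S^{-2}f\rangle e^{-\varphi}\Big|\le C\|g\|\,\|\mathcal P\Phi_f\|_{\mathcal K},
$$

with $C$ independent of the disc. By the Hahn–Banach and Riesz theorems, there is a holomorphic pair $(Y,Z)$ of norm at most $C\|g\|$ such that, for all $f$,

$$
\iint\Big(\langle Y,(L-\bar\lambda)S^{-2}f\rangle-\langle Z,bS^{-2}f\rangle-\langle g,S^{-2}f\rangle\Big)e^{-\varphi}=0 .
$$

Take $f=q(\lambda)z$, where $q$ is a scalar polynomial, $z=e_\xi e$ and $e\in\operatorname{Ran}P_j$. The function

$$
\langle Y,(L-\bar\lambda)z\rangle-\langle Z,bz\rangle-\langle g,z\rangle
$$

is holomorphic and square integrable on the disc. It is orthogonal to all polynomials for the weight $R^{2j-2}e^{-\varphi}$. Polynomials are dense in this Bergman space, so the function vanishes. Hence $(L^*-\lambda)Y-b^*Z=g$ in the sense of distributions, and in particular $Y(\lambda)\in H^2$.

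*Passage to the plane.* Let the radius tend to infinity and take a weak limit. We obtain an entire solution satisfying the same weighted bound on $\mathbb C$. The solution of least norm depends linearly on $g$, and this defines $\mathbf Y$ and $\mathbf Z$. The mean value inequality gives their pointwise bounds. ∎

### 5.4 Construction of the control

Write $\mathbf Y=\sum\mathbf Y_k\lambda^k$ and $\mathbf Z=\sum\mathbf Z_k\lambda^k$, and put $\mathbf Y_{-1}=0$. Cauchy's estimates and Lemma 5.2 give

$$
\|\mathbf Y_k\|+\|\mathbf Z_k\|\le C^{k+1}k!^{-1/\gamma},\qquad L^*\mathbf Y_k-\mathbf Y_{k-1}-b^*\mathbf Z_k=\delta_{k0}I. \tag{14}
$$

Put $\mathcal D=-e^{i\theta}\partial_t$, so that (1) reads $(L^*-\mathcal D)y=b^*v$. Let $\tilde y$ be the uncontrolled solution with initial value $y_0$. It is analytic in $t>0$, because $|\theta|<\pi/2$.

Choose $s\in(1,1/\gamma)$. Let $\rho$ be a Gevrey function of order $s$, equal to $1$ for $t\le T/3$ and to $0$ for $t\ge2T/3$. The function $g=-e^{i\theta}\rho'\tilde y$ has compact support in $(0,T)$, and

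$$
\|\mathcal D^kg(t)\|\le C^{k+1}k!^s\|y_0\| .
$$

Define

$$
y=\rho\tilde y+\sum_k\mathbf Y_k\mathcal D^kg,\qquad v=\sum_k\mathbf Z_k\mathcal D^kg .
$$

By (14), both series converge uniformly together with their time derivatives, and the first one converges in $H^2$. Since $(L^*-\mathcal D)(\rho\tilde y)=-g$, the identities in (14) give $(L^*-\mathcal D)y=b^*v$. Moreover $y(0)=y_0$ and $y(T)=0$. This proves Theorem 2.2. ∎

### 5.5 Proof of Theorem 2.3

Suppose first that $\Omega$ is a torus. Then $V=(c_{kj})$ is strictly lower triangular and $b=(0,\dots,0,\beta)$. We check (A2), using the pairing argument of [18].

Let $u\ne0$ satisfy the equations in (A2), and let $u_j$ be its first nonzero component. Then $(D+\kappa)^2u_j=\lambda u_j$. So $\lambda$ is real and $u_j$ is a nonzero trigonometric polynomial. In particular, $u_j\ne0$ almost everywhere.

If $j=N$, this contradicts $(|\beta|^2)_\Lambda u_N=0$. If $j<N$, the next equation is

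$$
\big((D+\kappa)^2-\lambda\big)u_{j+1}+(c_{j+1,j})_\Lambda u_j=0 .
$$

Its scalar product with $u_j$ gives $\int(c_{j+1,j})_\Lambda|u_j|^2=0$. This is impossible, since $(c_{j+1,j})_\Lambda$ is nonnegative and has positive integral. Thus Theorems 2.1 and 2.2 apply.

For a box, extend the coefficients evenly and the data oddly in each variable, to the torus $\prod_i\mathbb R/2\ell_i\mathbb Z$. Control the extended system. Then project the state and the control onto the functions that are odd in each variable. This projection commutes with the equation, and restriction to the box gives the required solution. ∎

## 6 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** We adapt the energy method of [1, 2]. The adjoint system is

$$
iu_j'=Au_j+f_j,\qquad f_j=\sum_{k<j}C_{jk}u_k .
$$

Put $m_j=\max_{[0,T]}\|u_j\|$. Below, $T$ is large, and $K\ge1$ and $c'>0$ denote constants independent of $T$ and of the solution. We prove by induction on $j$ that

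$$
Tm_k\le Km_{k+1}\quad\text{for all }k<j. \tag{15}
$$

This is empty for $j=1$. If it holds for $j$, then $m_k\le Km_j/T$ for $k<j$, and $\|f_j\|\le Km_j/T$. Hence $\|u_j\|\ge m_j/2$ on an interval of length $T/(2K)$.

On each subinterval of length $T_0$, Duhamel's formula, admissibility and (A3) show that the $L^2$ norm of $\Pi_ju_j$ is at least $cm_j/2-Km_j/T$. Summing over disjoint subintervals gives

$$
\int_0^T\|\Pi_ju_j\|^2dt\ge c'Tm_j^2. \tag{16}
$$

For $j<N$, integrate the identity

$$
i\frac d{dt}\langle u_{j+1},u_j\rangle=\|\Pi_ju_j\|^2+\sum_{k<j}\langle C_{j+1,k}u_k,u_j\rangle-\langle u_{j+1},f_j\rangle .
$$

Together with (16), this gives $c'Tm_j^2\le Km_jm_{j+1}+Km_j^2$. For large $T$, we obtain (15) for $j+1$.

For $j=N$, (15) and (16) bound $\sum_jm_j^2$ by a multiple of $\int_0^T\|\mathbf Bu_N\|^2dt$. This is the observability inequality dual to exact controllability.

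Conversely, suppose that a bi-diagonal system is observable in time $T$. Take initial data whose only nonzero component is $u_j(0)=w$. Then $u_j=e^{-itA}w$. Duhamel's formula and admissibility give

$$
\|\mathbf Bu_N\|_{L^2(0,T)}\le C\|\Pi_je^{-itA}w\|_{L^2(0,T)} .
$$

Hence (A3) holds. ∎

**Proof of Theorem 3.2.** Write $s=x_2$. The adjoint operator is

$$
\mathcal Mu=\Big(\Box u_1,\ \ \Box u_2+u_1,\ \ \Box u_3+u_2+\tfrac12s^2u_1,\ \ \Box u_4+u_3-\tfrac16s^2u_2\Big).
$$

For any smooth $f$, a direct computation gives

$$
u=\big(2\partial_sf,\ sf,\ \tfrac16s^3f,\ 0\big)\quad\Longrightarrow\quad
\mathcal Mu=\big(2\partial_s\Box f,\ s\Box f,\ \tfrac16s^3\Box f,\ 0\big). \tag{17}
$$

Fix a real nonzero $\chi\in C_c^\infty(-1,1)$. Define $g_0=\chi(s)$ and

$$
2i\partial_tg_{j+1}=-(\partial_t^2-\partial_s^2)g_j,\qquad g_{j+1}(0,s)=0 .
$$

For integers $k,n\ge1$, put

$$
f=\sin(kx_1)\,e^{ikt}\sum_{j=0}^nk^{-j}g_j(t,s),
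$$

extended by zero outside $|s|<1$. Then

$$
\Box f=k^{-n}\sin(kx_1)\,e^{ikt}\,(\partial_t^2-\partial_s^2)g_n .
$$

The function $u^{k,n}$ associated with $f$ by (17) satisfies the Dirichlet conditions, and its fourth component is zero. Moreover, the positive numbers

$$
\epsilon_k=e^{-k}+\inf_n\|\mathcal Mu^{k,n}\|_{L^2(\Omega\times(0,T))}
$$

decay faster than every power of $k$.

Take the initial data

$$
y(0)=0,\qquad y_t(0)=\Big(0,\ s\chi(s)\sum_{k\ge1}\sqrt{\epsilon_k}\,\sin(kx_1),\ 0,\ 0\Big).
$$

They belong to the domain of every power of $\Delta$. Suppose that some control gives $y(T)=y_t(T)=0$. Multiply the system by $u^{k,n}$ and integrate by parts. The control drops out because $u_4^{k,n}=0$, and we obtain

$$
\frac\pi2\sqrt{\epsilon_k}\int s^2\chi(s)^2\,ds=\int_0^T\!\!\int_\Omega y\cdot\mathcal Mu^{k,n}\,dx\,dt .
$$

The left side does not depend on $n$. Hence $\sqrt{\epsilon_k}\le C\|y\|_{L^2}\,\epsilon_k$ for all $k$, which is impossible as $k\to\infty$. ∎
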